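# Deterministic Optimal Steering of State Constrained Systems via Measure Relaxations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the problem of steering a distribution of initial states to a prescribed terminal distribution, for control-affine systems confined to a moving set, either by a hard constraint or by the normal cone reaction of a sweeping process. The relaxation over occupation measures is a linear program whose solutions may split the mass issued from one state. We prove that splitting is never needed: the time, state and input statistics of every optimal occupation measure are reproduced exactly by assigning one optimal trajectory to each initial state. In particular, Monge's problem has a solution. The result holds in every dimension and allows underactuated systems. It assumes analytic data, a compact subanalytic constraint graph, unconstrained inputs with a quadratic cost, controllable linearizations, and an absolutely continuous initial distribution. In the sweeping case, the sets are convex or uniformly prox-regular and move in a Lipschitz way. The twist condition of optimal transport fails in this setting. We show instead that almost every optimal trajectory merges with a continuum of others before it can branch.**

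***Index Terms*—Nonsmooth systems; Optimal control; State constraints; Occupation measure; Optimal transport; Monge problem.**

## I. Introduction

Steering a population of identical systems from one distribution to another is a basic task in the control of ensembles. In applications, the state is often confined to a set. The constraint may be a requirement that the controller has to meet, or it may be enforced by a reaction, as in sweeping processes and complementarity systems [1]. In this article, we ask whether such a population can be steered optimally without randomizing the control.

Occupation measures turn nonlinear optimal control problems into linear programs [2], [3]. Chhatoi, Tanwani and Henrion [4] developed this approach for controlled sweeping processes, including random initial states, and studied the absence of a relaxation gap when the terminal state is free. Their numerical example also prescribes the terminal distribution. This changes the problem, because initial states can no longer be treated one at a time. An optimal measure is a superposition of trajectories, and several of them may leave the same initial state. It is then unclear whether the measure describes any deterministic control strategy.

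This is the Monge problem of *optimal transport*. Without state constraints, it has been solved for the quadratic cost [5], [6], for Tonelli Lagrangians [7], for classes of nonholonomic systems [8], [9], and for linear systems [10], [11]. These works rest on the twist property: the initial state and the initial costate determine the terminal state. Results in metric spaces use the related assumption that geodesics essentially do not branch [12]. Both properties can fail under state constraints, since trajectories may leave the boundary at different times or with different costates.

The closest earlier results concern the geodesic distance around a convex obstacle. Cardaliaguet and Jimenez [13] obtained optimal maps for its square and showed that there are in general infinitely many. Cavalletti [14] treated the distance itself, for a smooth obstacle. In these problems the system is fully actuated, with no drift and no reaction, and the constraint is static. We know of no existence theorem for sweeping processes, or even for controllable linear systems with polyhedral state constraints.

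In the present work, we prove such a theorem for nonlinear and possibly underactuated systems. We follow Sudakov's strategy [15], as used in [14]: decompose the initial distribution into fibers, and rearrange the mass on each fiber, which is possible if the conditional measures have no atoms. The difficulty is to find the fibers and exclude atoms. The usual method of displacing a trajectory along the boundary is not available for an underactuated system. We therefore stratify the set of extremals that reach the boundary, and use neighboring extremals as competitors.

### A. Problem Setting

We consider the system

$$\dot x(t)\in f(t,x(t))+B(t,x(t))u(t)-N(t,x(t)),\qquad x(t)\in S(t)\subset\mathbb R^n, \tag{1}$$

with $t\in[0,T]$ and $u(t)\in\mathbb R^m$. A *process* is a pair $(\gamma,u)$ that satisfies (1), with $\gamma$ absolutely continuous and $u\in L^2$. Its cost is

$$\int \Big(\tfrac12|u(t)|^2+\ell(t,\gamma(t))\Big)\,dt. \tag{2}$$

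A *free process* is a solution of $\dot x=f+Bu$, with no constraint imposed. We let $G=\{(t,x):t\in[0,T],\ x\in S(t)\}$, and we denote by $\Omega$ its interior relative to $[0,T]\times\mathbb R^n$.

**Assumption 1.** The maps $f$, $B$, $\ell$ are real analytic on $\mathbb R\times\mathbb R^n$. The set $G$ is compact and subanalytic, for instance semialgebraic.

**Assumption 2.** One of the following holds:

- (H) *Hard constraint:* $N(t,x)=\{0\}$.
- (S) *Sweeping process:* $N(t,x)$ is the normal cone to $S(t)$ at $x$. The sets $S(t)$ are nonempty and convex, or more generally prox-regular with a common radius. The map $S$ is $L_s$-Lipschitz for the Hausdorff distance.

**Assumption 3.** Along every free process with graph in $\Omega$, the linearized system is controllable on every nontrivial time interval.

Assumption 3 holds for $\dot x=Ax+Bu$ under Kalman's rank condition. It also holds when $B$ has rank $n$, and for second-order systems with an invertible force input. An analytic positive definite weight on $u$ can be absorbed into $B$. Adding a constant, we assume $\ell\ge0$ on $G$.

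Given probability measures $\mu_0$ on $S(0)$ and $\mu_T$ on $S(T)$, the *deterministic steering problem* is

$$J^*=\inf\int\!\!\int_0^T\Big(\tfrac12|u_x|^2+\ell(t,\gamma_x)\Big)dt\,d\mu_0(x). \tag{3}$$

The infimum is over Borel families of processes $(\gamma_x,u_x)$ such that $\gamma_x(0)=x$ and $x\mapsto\gamma_x(T)$ pushes $\mu_0$ to $\mu_T$.

### B. Contribution

Under Assumptions 1–3, for $\mu_0$ absolutely continuous and any $\mu_T$ for which the relaxation is feasible, our contributions are as follows:

- We prove that (3) has a solution and no relaxation gap. Moreover, the time, state and input statistics of *every* optimal occupation measure are those of a solution of (3).
- We deduce that optimal transport maps exist and are dense among optimal plans.
- We identify a mechanism that replaces the twist property: almost every optimal trajectory that meets the boundary before time $T$ merges there with a continuum of others.

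We also show by examples that the solution need not be generated by a flow, and that the condition on $\mu_0$ from [6] is not sufficient here. Bounded input sets and arbitrary convex constraint sets, which are allowed in the theoretical part of [4], are not covered.

### C. Outline

In Section II, we introduce the relaxation and state the main result. In Section III, we study optimal trajectories up to their first contact with the boundary. In Section IV, we prove that they merge. Section V constructs the deterministic solution, and Section VI gives examples. Technical proofs are in the appendices.

### D. Notation

A *path* is an element of $\mathcal C([0,T];\mathbb R^n)$. A *null set* is a set of Lebesgue measure zero. Subscripts on scalar functions denote partial derivatives. In coordinates $(y,z)$, however, $f_y,f_z$ and $B_y,B_z$ denote the corresponding rows of $f$ and $B$. A subspace of $\mathbb R^k\times\mathbb R^k$ is *Lagrangian* if it equals its orthogonal for the form $(b,P),(b',P')\mapsto b\cdot P'-b'\cdot P$.

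We use two consequences of the area formula [16]. A locally Lipschitz map of $\mathbb R^n$ to itself sends null sets to null sets, and it sends the set where its Jacobian vanishes to a null set.

## II. Relaxed Optimal Steering

### A. Occupation measures

Let $\mathfrak B=\{(t,x,u,\zeta):(t,x)\in G,\ u\in\mathbb R^m,\ \zeta\in N(t,x)\}$. As in [4], but with the terminal distribution prescribed, we consider

$$J_o^*=\inf_\mu\int_{\mathfrak B}\Big(\tfrac12|u|^2+\ell\Big)d\mu. \tag{4}$$

Here $\mu$ is a finite nonnegative measure on $\mathfrak B$ with finite second moments such that, for all $\phi\in\mathcal C^1(\mathbb R\times\mathbb R^n)$,

$$\int_{\mathfrak B}\big(\phi_t+\nabla_x\phi\cdot(f+Bu-\zeta)\big)d\mu=\int\phi(T,\cdot)\,d\mu_T-\int\phi(0,\cdot)\,d\mu_0.$$

### B. Measures on paths

For $(t,x)\in G$, define

$$L(t,x,v)=\min\Big\{\tfrac12|u|^2+\ell(t,x):\ v\in f(t,x)+B(t,x)u-N(t,x)\Big\}.$$

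When $L$ is finite, the minimizer $u^*(t,x,v)$ is unique and Borel. The *action* of a path is $\mathcal A(\gamma)=\int_0^TL(t,\gamma,\dot\gamma)\,dt$. It is $+\infty$ unless $\gamma$ is absolutely continuous with graph in $G$. A path of finite action is always equipped with the input $u^*$. The transport cost is

$$c(x,x')=\inf\{\mathcal A(\gamma):\gamma(0)=x,\ \gamma(T)=x'\}.$$

**Definition 1.** A set $\Gamma$ of paths of finite action is *monotone* if

$$\sum_i\mathcal A(\gamma_i)\le\sum_i\mathcal A(\tilde\gamma_i)$$

for every finite family $\gamma_i\in\Gamma$ and all paths $\tilde\gamma_i$ with $\tilde\gamma_i(0)=\gamma_i(0)$ whose terminal points are a permutation of the $\gamma_i(T)$.

In particular, each path of $\Gamma$ minimizes $\mathcal A$ between its endpoints. The next statement collects standard facts, proved in Appendix A.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let (4) be feasible.*

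1. *We have $J_o^*=\min_\Pi\int\mathcal A\,d\Pi=\min_\pi\int c\,d\pi$, and (4) has a solution. Here $\Pi$ ranges over probability measures on paths with initial law $\mu_0$ and terminal law $\mu_T$, and $\pi$ over couplings of $\mu_0$ and $\mu_T$.*
2. *Every optimal $\pi$ is the endpoint law of an optimal $\Pi$. Every optimal $\Pi$ is concentrated on a monotone Borel set.*
3. *For every optimal $\mu$, there is a Borel map $u_\mu$ such that $u=u_\mu(t,x)$ holds $\mu$-a.e. There is also an optimal $\Pi$ such that the law of $(t,\gamma(t),u^*(t,\gamma,\dot\gamma))$ under $dt\otimes\Pi$ is the $(t,x,u)$-marginal of $\mu$.*

### C. Main result

**Theorem 1.** *Let Assumptions 1–3 hold, let $\mu_0$ be absolutely continuous, and let (4) be feasible. For every optimal solution $\mu$ of (4), there is a Borel map $x\mapsto\gamma_x$ with the following properties.*

1. *For $\mu_0$-a.e. $x$, the pair $(\gamma_x,u_\mu(\cdot,\gamma_x))$ is a process starting at $x$.*
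2. *The map $x\mapsto\gamma_x(T)$ pushes $\mu_0$ to $\mu_T$.*
3. *For every bounded Borel function $g$,*
$$\int g(t,x,u)\,d\mu=\int\!\!\int_0^Tg\big(t,\gamma_x(t),u_\mu(t,\gamma_x(t))\big)\,dt\,d\mu_0(x).$$

*In particular, $J^*=J_o^*$ and the infimum in (3) is attained.*

**Corollary 1.** *Under the same assumptions, the optimal plans for $c$ that are induced by maps are weakly dense among all optimal plans. Either the optimal plan is unique and induced by a map, or there are infinitely many optimal maps.*

*Remark 1.* The theorem also applies when the terminal law is optimized, subject to costs or constraints that depend only on that law. Indeed, a solution of such a problem solves (4) for its own terminal law.

In Sections III and IV, Assumptions 1–3 are in force and $\Gamma$ is a fixed monotone Borel set.

## III. Optimal Trajectories up to the First Contact

### A. Exchanging trajectories

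**Lemma 1.** *Let $a:D\to G$ be a map, with $D\subset\mathbb R^k$, and let $\Gamma'\subset\Gamma$. Suppose each $\gamma\in\Gamma'$ is assigned $b\in D$ and $P\in\mathbb R^k$, and that its graph passes through $a(b)$. Suppose there are $C,\delta>0$, depending on $\gamma$, such that for each $b'\in D$ with $|b'-b|<\delta$, some process from $(0,\gamma(0))$ to $a(b')$ has cost at most*

$$\big(\text{action of }\gamma\text{ up to }a(b)\big)+P\cdot(b'-b)+C|b'-b|^2. \tag{5}$$

*Then:*

1. *The pairs $(b,P)$ lie in the images of countably many Lipschitz maps $\Lambda:\mathbb R^k\to\mathbb R^k\times\mathbb R^k$. The differential of each $\Lambda$ has Lagrangian range almost everywhere.*
2. *Outside a null set of values of $b$, all paths with the same $b$ have the same $P$.*

*The same holds with processes from $a(b')$ to $(T,\gamma(T))$, using the action after $a(b)$ in (5).*

*Proof.* Fix $j\in\mathbb N$ and a ball of radius $1/(3j)$ with rational center. Consider the class of paths for which $b$ lies in this ball and (5) holds with $C=j$ and $\delta=1/j$. These countably many classes cover $\Gamma'$, and any two paths with the same $b$ belong to a common class.

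Take $\gamma_1,\dots,\gamma_r$ in one class, with indices modulo $r$. Follow the process from $\gamma_i(0)$ to $a(b_{i+1})$, and then follow $\gamma_{i+1}$. Monotonicity gives

$$\sum_i\big(P_i\cdot(b_{i+1}-b_i)+j|b_{i+1}-b_i|^2\big)\ge0.$$

With $Q_i=2jb_i-P_i$, this reads $\sum_iQ_i\cdot(b_{i+1}-b_i)\le0$. By Rockafellar's theorem [17, Theorem 24.8], there is a proper closed convex function $\varphi$ with $Q\in\partial\varphi(b)$ throughout the class. Since $\partial\varphi(b)$ has at most one element for almost every $b$, assertion 2 follows.

Now use Minty's parameter $\beta=b+Q$. Then $b$ is the proximal point of $\beta$, so $b=\nabla\Theta(\beta)$ for a convex function $\Theta$ with Lipschitz gradient. Hence

$$(b,P)=\Lambda(\beta):=\big(\nabla\Theta(\beta),\,(2j+1)\nabla\Theta(\beta)-\beta\big).$$

The Hessian $\mathsf M$ of $\Theta$ exists and is symmetric almost everywhere. There, $v\mapsto(\mathsf Mv,(2j+1)\mathsf Mv-v)$ is injective and its range is Lagrangian. The last statement is proved in the same way. □

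### B. Free arcs

The Hamiltonian of the free system is

$$H(t,x,p)=p\cdot f+\tfrac12|B^\top p|^2-\ell.$$

An *extremal* is a solution of $\dot x=H_p$, $\dot p=-H_x$, with input $u=B^\top p$. We denote by $\Psi(t,x,p)$ the position at time $0$ of the extremal through $(t,x,p)$. The map $\Psi$ is analytic on an open set.

We recall the first variation formula. In a smooth family of free processes passing through an extremal, the derivative of the cost is

$$\big[p\cdot\delta x-H\,\delta t\big]_{\rm start}^{\rm end}. \tag{6}$$

A time-dependent analytic change of state coordinates preserves the form of the system, the extremals, and the one-form in (6). We keep the letters $f,B,H$ in any such coordinates.

**Lemma 2.** *A free process on $[s_0,s_1]$ with graph in $\Omega$ belongs to a smooth family of processes, parametrized by their two endpoints near the given ones. If it has minimal cost between its endpoints, it is an extremal with a unique costate.*

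*Proof.* By Assumption 3, the endpoint map is a submersion with respect to the input. Choose $n$ bounded input variations on which its differential is invertible, and apply the implicit function theorem. The resulting processes remain in $\Omega$. The second claim is the Lagrange multiplier rule for a submersion. □

For $\gamma\in\Gamma$, let $\tau$ be the first time at which $(t,\gamma(t))\notin\Omega$, with $\tau=T$ if there is none.

**Lemma 3.** *Outside a null set of initial points $x$, all paths of $\Gamma$ starting at $x$ have the same time $\tau=\tau(x)>0$. They coincide on $[0,\tau]$ with a single extremal.*

*Proof.* Stratify $\mathbb R^{1+n}$ compatibly with $G$ and with $\{t=0\}$. For $x$ outside a set of dimension less than $n$, a small half-ball around $(0,x)$ in $\{t>0\}$ is either contained in $G$ or disjoint from it. In the first case $(0,x)\in\Omega$. In the second case no process starts at $x$.

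Let $(0,x)\in\Omega$. By Lemma 2, a path of $\Gamma$ from $x$ is an extremal on $[0,\tau)$. Its costate solves a linear equation with integrable coefficients, so it extends to time $\tau$.

Move the initial point by applying Lemma 2 on $[0,\tau/2]$. By (6), the last statement of Lemma 1 applies with $a(b)=(0,b)$ and $P=-p(0)$. Thus $p(0)$ is determined by $x$ outside a null set. □

We call this common extremal the *head* of $x$. When $\tau<T$, we define the *arrival point*

$$\alpha(x)=\big(\tau,\gamma(\tau),p(\tau-)\big).$$

Note that $x=\Psi(\alpha(x))$.

### C. Stratification of the arrival points

Let $\mathcal M$ be the set of $(a,p)$, with $a=(\tau,\xi)\in\overline\Omega\setminus\Omega$ and $0<\tau<T$, such that the extremal through $(a,p)$ exists on $[0,\tau]$ and lies in $\Omega$ on $[0,\tau)$. Every arrival point belongs to $\mathcal M$.

**Lemma 4.** *The set $\mathcal M$ is a countable union of analytic manifolds $M$. Each $M$ projects submersively onto an analytic manifold $\Sigma\subset\overline\Omega\setminus\Omega$ of dimension $k\le n$, which is of one of three types:*

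- *Instantaneous: $t$ is constant on $\Sigma$.*
- *Actuated: $t$ is a submersion on $\Sigma$, and at each point some input direction $(0,Be_i)$ is not tangent to $\Sigma$.*
- *Unactuated: $t$ is a submersion on $\Sigma$, all input directions are everywhere tangent to $\Sigma$, and $(1,f)$ is nowhere tangent.*

*If $k=n$, then near each point of $\Sigma$, the set $G$ is one of the two closed sides of $\Sigma$.*

The proof is in Appendix B. We cover each $\Sigma$ by countably many parametrizations $b\mapsto a(b)$. For a path with arrival point $(a(b),p)\in M$, we define the tangential momentum

$$P=Da(b)^\top\big(-H(a(b),p),\,p\big)\in\mathbb R^k. \tag{7}$$

**Lemma 5.** *For such a path, there is a smooth function $W$ near $b$ such that $W(b')$ is the cost of a process from $(0,\gamma(0))$ to $a(b')$. Moreover, $W(b)$ is the action of the head and $\nabla W(b)=P$. Consequently, Lemma 1 applies to the pairs $(b,P)$.*

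*Proof.* Since $M\to\Sigma$ is a submersion, it has a smooth local section $b'\mapsto(a(b'),p(b'))$ through the arrival point. By the definition of $\mathcal M$, the extremal through this point lies in $\Omega$ until it reaches $a(b')$.

Keep that extremal after time $\tau/2$. Use Lemma 2 on $[0,\tau/2]$ to connect $\gamma(0)$ to it. This gives a smooth family of processes through the head, and (6) gives $\nabla W(b)=P$. □

## IV. Merging of Optimal Trajectories

**Definition 2.** A *merging chart* is a locally Lipschitz map $\Phi(\beta,\theta)$ from an open subset of $\mathbb R^k\times\mathbb R^{n-k}$, with $k<n$, into the domain of $\Psi$. It must be of one of two types:

- *Point type:* the time and position of $\Phi(\beta,\theta)$ depend only on $\beta$.
- *Curve type:* $k=n-1$, and the time and position are $(\theta,\omega_\beta(\theta))$ with $\theta<t_1$. Here $t_1$ is fixed, and $\omega_\beta$ is a locally Lipschitz curve, depending continuously on $\beta$, on an interval that ends at $t_1$.

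**Proposition 2.** *For each $M$ in Lemma 4, there are countably many merging charts with the following properties. Outside a null set of initial points $x$:*

1. *If $\alpha(x)\in M$, then $\alpha(x)$ lies in the image of one of these charts.*
2. *If $\alpha(x)\in M$ equals $\Phi(\beta,\theta)$ for one of these charts of curve type, then every path of $\Gamma$ from $x$ follows $\omega_\beta$ on a nontrivial interval starting at $\tau(x)$.*

The rest of this section proves the proposition. We work in countably many local coordinate systems $\xi=(y,z)$ in which $\Sigma$ is flat, and write the costate as $p=(\eta,q)$.

### A. Contacts in low dimension

Let $k<n$. By Lemma 5, we have $(b,P)=\Lambda(\beta)$ for some $\beta\in\mathbb R^k$ and one of countably many Lipschitz maps $\Lambda$. It suffices to express $p$ locally as a smooth function of $(b,P)$ and $n-k$ further parameters $\theta$.

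If $\Sigma$ is instantaneous, write $\Sigma=\{t=\tau,\ z=0\}$ with $z\in\mathbb R^{n-k}$. Then $P=\eta$, and we take $\theta=q$.

Otherwise, write $\Sigma=\{z=0\}$ with $z\in\mathbb R^{n-k+1}$ and $b=(t,y)$. Then $P=(-E,\eta)$, where

$$E=H(t,y,0,\eta,q),\qquad H_q=f_z+B_zB_y^\top\eta+B_zB_z^\top q.$$

There are two cases.

- If $H_q\ne0$ at the arrival point, the implicit function theorem solves $E=H$ for one coordinate of $q$. This always occurs in the unactuated case.
- If $H_q=0$, then $\Sigma$ is actuated, so some row $i$ of $B_z$ is nonzero. The linear equation $H_{q_i}=0$ then determines $q_i$ from the other variables.

In both cases, $\theta$ consists of the other $n-k$ coordinates of $q$. Countably many such local solutions suffice, and they give merging charts of point type.

### B. Contacts with a face

Let $k=n$. If $\Sigma$ is instantaneous, then $G$ lies locally on the past side of $\Sigma$, and no path continues after the contact. So this case does not occur for $\Gamma$.

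In the other cases, use coordinates $x=X(t,y)+z\nu(t,y)$, where $X(t,\cdot)$ parametrizes the boundary of $S(t)$ and $\nu$ is its inward normal. The system becomes

$$\dot y=f_y+B_yu,\qquad \dot z=f_z+B_zu+\lambda,\qquad z\ge0,\quad\lambda\ge0,\quad\lambda z=0, \tag{8}$$

with $\lambda=0$ in case (H).

If $\Sigma$ is actuated, then $B_z\neq0$, and completing the square gives

$$H=H^0(t,y,z,\eta)+\tfrac12|B_z|^2\big(q-\rho(t,y,z,\eta)\big)^2.$$

Thus $\dot z=|B_z|^2(q-\rho)$ along extremals. On the face, define

$$\hat\rho=\begin{cases}\rho&\text{actuated face, case (H)},\\ \min(\rho,0)&\text{actuated face, case (S)},\\ 0&\text{unactuated face}.\end{cases}$$

The *sliding equation* is

$$\dot y=H_\eta(t,y,0,\eta,\hat\rho),\qquad\dot\eta=-H_y(t,y,0,\eta,\hat\rho). \tag{9}$$

Its right-hand side is locally Lipschitz.

We first examine an actuated face. The following optimality conditions are proved in Appendix C.

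**Lemma 6.** *Let $\gamma\in\Gamma$ have its first contact at time $\tau$ on an actuated face. Near $\tau$, there are absolutely continuous functions $\eta,E$ and a bounded function $q$ such that $(\eta,q)$ is the costate of the head before $\tau$, and:*

1. *Almost everywhere, $u=B^\top(\eta,q)$, $\dot\eta=-H_y$ and $E=H$.*
2. *On $\{z>0\}$, the curve $(y,z,\eta,q)$ is an extremal.*
3. *Almost everywhere on $\{z=0\}$, we have $q=\hat\rho$.*
4. *If $\tau$ is an isolated contact time, then $q(\tau+)\le q(\tau-)$.*

Let $\kappa(t,y,z,\eta,q)$ be the value of $\ddot z$ along the extremal through this point. Two kinds of tangential contact are exceptional.

**Lemma 7.** *On an actuated face, the following paths of $\Gamma$ have their initial points in a null set:*

1. *paths with $q=\rho$ and $\kappa=0$ at the arrival point;*
2. *paths for which $\tau$ is an isolated contact time and which continue past $\tau$ as the same extremal.*

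*Proof.* (1) Use the variables $b=(t,y)$ and $P=(-E,\eta)$ of (7). Set

$$\mathcal G=H^0(t,y,0,\eta)-E,\qquad\hat\Psi(b,P)=\Psi\big(t,y,0,\eta,\rho(t,y,0,\eta)\big).$$

By Lemma 5, the initial points in question lie in countably many sets $\hat\Psi(\Lambda(Z))$. Here $Z\subset\mathbb R^n$ is the set of $\beta$ such that $\Lambda(\beta)$ is in the domain of $\hat\Psi$ and satisfies $\mathcal G=0$ and $\kappa|_{z=0,\,q=\rho}=0$.

At almost every $\beta\in Z$, the differential of $\mathcal G\circ\Lambda$ vanishes. The Lagrangian range of $D\Lambda$ then lies in $\ker d\mathcal G$, so it contains the Hamiltonian vector $V$ of $\mathcal G$. The $(t,y,\eta)$-components of $V$ are $(1,H^0_\eta,-H^0_y)$.

When $z=0$, $q=\rho$ and $\kappa=0$, the extremal vector field is tangent to the manifold $\{z=0,\ q=\rho\}$. It has the same $(t,y,\eta)$-components as $V$. Since $\Psi$ is constant along extremals, $D\hat\Psi\,V=0$. Hence the Jacobian of $\hat\Psi\circ\Lambda$ vanishes almost everywhere on $Z$, and the image of $Z$ is null.

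(2) We prove a one-sided version of Mather's shortening estimate [18]. Let $\gamma$ be such a path, with coordinates $\xi=(y,z)$ and costate $p$. There are an interval $J$ with rational endpoints around $\tau$ and constants $C,\varepsilon>0$ with the following property. If $t\in J$, $|b-\xi(t)|\le\varepsilon$ and $b_z\ge z(t)$, then there are processes from $(0,\gamma(0))$ to $(t,b)$ and from $(t,b)$ to $(T,\gamma(T))$. Their costs exceed those of the corresponding parts of $\gamma$ by at most

$$\pm p(t)\cdot(b-\xi(t))+C|b-\xi(t)|^2, \tag{10}$$

with sign $+$ for the first process and $-$ for the second.

To construct the first process, fix a time $s_0$ slightly before $J$. On $[s_0,t]$, replace $z(s)$ by

$$z(s)+(b_z-z(t))\,\frac{s-s_0}{t-s_0}\ \ge 0.$$

Since $B_z\ne0$, this function can be imposed through one component of the input. Keep the other components unchanged, as in Appendix C, and integrate $y$ backward from $b_y$. Connect $\gamma(0)$ to the point reached at time $s_0$ by Lemma 2. The second process is constructed forward in time, using the interior arc that follows the contact. Both families are smooth in $(t,b)$, so (6) gives (10).

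Divide the paths into countably many classes. In each class, the paths share the coordinate system, $J$, $C$, $\varepsilon$, and a compact set containing their phase curves over $J$. They are also within $\varepsilon/4$ of each other on $J$.

For two paths $\gamma,\gamma'$ in one class and $t\in J$, set

$$e=\xi'(t)-\xi(t),\qquad d=-\vartheta\,(p(t)-p'(t)).$$

The constant $\vartheta\le1/(64C)$ is chosen so small that $|d|\le\varepsilon/4$ throughout the class. Let

$$b'=\xi(t)+(0,|e|+|d|),\qquad b=b'+d.$$

Both points have $z$-coordinate at least $\max(z(t),z'(t))$, and both are within $2(|e|+|d|)$ of $\xi(t)$ and $\xi'(t)$. Pass from $\gamma$ to $\gamma'$ through $b$, and from $\gamma'$ to $\gamma$ through $b'$. Monotonicity and (10) give

$$0\le(p-p')\cdot d+32C\big(|e|^2+|d|^2\big).$$

Therefore $|p-p'|\le C_1|e|$, and so $|\dot e|\le C_2|e|$ on $J$, with constants depending only on the class.

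Subdivide the class so that all contact times lie in an interval $J'\subset J$ with $\exp(C_2|J'|)\le3/2$. Fix $t_0\in J'$. Then $|e(t)-e(t_0)|\le|e(t_0)|/2$ on $J'$.

The component $e_z$ is nonnegative at the contact time of $\gamma$ and nonpositive at that of $\gamma'$. It therefore vanishes somewhere in $J'$, which gives $|e(t_0)|\le2|e_y(t_0)|$. Thus $(\xi,p)(t_0)$ is a Lipschitz function of $y(t_0)\in\mathbb R^{n-1}$. Applying $\Psi$ shows that the initial points form a null set. □

**Lemma 8.** *Outside a null set of initial points, every path of $\Gamma$ whose first contact is on a face satisfies the following for some $\sigma>\tau$.*

1. *On $[\tau,\sigma]$, we have $z=0$, and $(y,\eta)$ solves (9) with initial value taken from the arrival point.*
2. *We have $q(\tau-)=\hat\rho(\tau,y(\tau),\eta(\tau))$.*
3. *For each $t_1\in(\tau,\sigma)$, the bound (5) holds with $a(b)=(t_1,b,0)$, $b=y(t_1)$ and $P=\eta(t_1)$.*

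*Proof.* *Actuated face.* By Lemma 6, the function $\Delta=E-H^0$ is continuous along the path, and $\dot z^2=2|B_z|^2\Delta$ on $\{z>0\}$.

If $\Delta(\tau)>0$, then $\dot z\neq0$ on $\{z>0\}$ near $\tau$. If $\Delta(\tau)=0$, then $q=\rho$ at the arrival point, and $\kappa\ge0$ there because $z>0$ before $\tau$. By Lemma 7(1), we may assume $\kappa>0$. Then $\ddot z>0$ on $\{z>0\}$ near $\tau$.

In both cases, $z$ has no positive local maximum near $\tau$. The contact times in a small right neighborhood of $\tau$ therefore form an interval $[\tau,\sigma]$.

Suppose $\sigma=\tau$. The signs of $\dot z(\tau\pm)$ give $q(\tau-)\le\rho\le q(\tau+)$. By Lemma 6(4), these three numbers are equal. The path then continues as the same extremal, which is excluded by Lemma 7(2).

Hence $\sigma>\tau$, and Lemma 6 gives (9). Continuity of $\Delta$ gives $|q(\tau-)-\rho|=|\hat\rho-\rho|$ at time $\tau$. Both $q(\tau-)$ and $\hat\rho$ are at most $\rho$, so they coincide.

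For assertion 3, keep $z$, $\lambda$ and the inputs $(w,v)$ of Appendix C unchanged. Integrate $y$ backward from its new value at $t_1$, and connect by Lemma 2. The cost is smooth in this new value. Integration by parts with the equation for $\eta$ shows that its gradient is $\eta(t_1)$.

*Unactuated face.* At the contact, $f_z=\dot z(\tau-)\le0$, so $f_z<0$. Nearby, $|B_z|\le Cz$, and hence $\dot z\le C|u|z$ almost everywhere. Gronwall's inequality gives $z=0$ on an interval $[\tau,\sigma]$, where $\lambda=-f_z>0$. This is impossible in case (H). In case (S), every input is admissible along the face near the contact.

Let $W(t,y)$ be given by Lemma 5. Vary the input on $[\tau,\sigma]$, integrate $y$ backward from $y(\sigma)$, and use the process of cost $W$ to reach the new entry point. Stationarity gives $u=B_y^\top\eta$, where $\eta$ solves the adjoint equation with $\eta(\tau)=W_y$. This is (9) with $\hat\rho=0$.

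Extend this solution slightly before $\tau$, and vary the entry time along it. Stationarity gives

$$0=W_t+H(\tau,y,0,\eta,0)=-q(\tau-)f_z,$$

so $q(\tau-)=0$. Assertion 3 follows by integrating backward with the input fixed and using $W(\tau,\cdot)$. □

*Proof of Proposition 2.* The case $k<n$ was treated in Section IV-A. For a face, choose a rational $t_1\in(\tau,\sigma)$ in Lemma 8. By Lemma 1, we have $(y,\eta)(t_1)=\Lambda(\beta)$, with $\beta\in\mathbb R^{n-1}$, for one of countably many Lipschitz maps $\Lambda$.

Let $(y_\beta,\eta_\beta)$ be the backward solution of (9) from this value. Define

$$\omega_\beta=(y_\beta,0),\qquad\Phi(\beta,\theta)=\big(\theta,\ y_\beta(\theta),\,0,\ \eta_\beta(\theta),\,\hat\rho(\theta,y_\beta(\theta),\eta_\beta(\theta))\big).$$

We restrict $\Phi$ to the open set on which it is defined and takes values in the domain of $\Psi$. These are merging charts of curve type, and they cover the arrival points by Lemma 8(2). The second assertion of the proposition follows from Lemma 8(1) and uniqueness for (9). □

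## V. Construction of the Deterministic Solution

**Theorem 2.** *Let Assumptions 1–3 hold. Let $\Pi$ be a probability measure concentrated on a monotone Borel set, with absolutely continuous initial law $\mu_0$. Then there is a Borel map $x\mapsto\gamma_x$, with $\gamma_x(0)=x$, whose law $\Pi'$ under $\mu_0$ is carried by absolutely continuous paths and has the same terminal law as $\Pi$. Moreover, $(t,\gamma(t),\dot\gamma(t))$ has the same law under $dt\otimes\Pi'$ as under $dt\otimes\Pi$.*

*Proof.* The proof has three steps.

1) *Fibers without atoms.* The initial costate of Lemma 3 has a graph that is the projection of a Borel set, so it is $\mu_0$-measurable. After discarding a null set, the head, $\tau$ and $\alpha$ are Borel functions of $x$. On $\{\tau=T\}$, we let $\gamma_x$ be the head.

By Proposition 2, the remaining initial points split, up to a null set, into countably many Borel sets. On each set, $\alpha(x)$ lies in one manifold $M$ and in the image of one of its merging charts $\Phi$. We treat these sets separately, and condition $\Pi$ on one of them.

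A continuous map on a $\sigma$-compact domain has a Borel right inverse. We may therefore choose Borel functions $\beta(x),\theta(x)$ such that

$$x=\Psi\circ\Phi(\beta(x),\theta(x)).$$

The map $\Psi\circ\Phi$ sends null sets to null sets, and $\mu_0$ is absolutely continuous. Hence the law of $(\beta,\theta)$ is absolutely continuous. In particular, the first coordinate $\theta_1$ has a continuous conditional distribution function $F_\beta$ given $\beta$. The variable

$$U(x)=F_{\beta(x)}(\theta_1(x))$$

is then uniform on $[0,1]$ and independent of $\beta$.

2) *Assignment of the continuations.* We associate a time $s$ with each path. For a chart of point type, let $s=\tau$, which is a function of $\beta$. For a chart of curve type, let $s$ be the first number, in a fixed enumeration of the rationals, such that $\tau<s\le t_1$ and $\gamma=\omega_\beta$ on $[\tau,s]$. It exists by Proposition 2. We call $\gamma|_{[s,T]}$ the *tail*. Its starting point is determined by $(\beta,s)$.

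Let $s'(x)$ be the quantile at level $U(x)$ of the conditional law of $s$ given $\beta(x)$. Then $(\beta,s')$ and $(\beta,s)$ have the same law. For a chart of point type, $s'=\tau$. For a chart of curve type, $\tau=\theta_1$ is almost surely its own conditional quantile at level $U$. Since $s>\tau$, comparison of quantiles gives $s'\ge\tau$ almost surely.

Given $\beta$, the time $s$ takes countably many values. Thus, almost surely, the value of $s'$ corresponds to an interval of values of $U$ of positive length. Rescaling $U$ on that interval gives a uniform variable $U'(x)$ that is independent of $(\beta,s')$.

Every probability kernel into a Polish space is the law of a Borel function of its parameter and an independent uniform variable [19, Lemma 3.22]. We use $U'$ in this way to select a tail with the conditional law of the original tail given $(\beta,s)$.

Let $\gamma_x$ follow the head on $[0,\tau]$, the curve $\omega_\beta$ on $[\tau,s']$, and the selected tail on $[s',T]$. The middle part is absent for a chart of point type. The pieces match at their ends, and $\gamma_x$ is a Borel function of $x$.

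3) *Preservation of the statistics.* The laws of the head and of $(\beta,s,\text{tail})$ are unchanged. In particular, so is the terminal law. For bounded Borel $g$, the contribution of the middle part to $\int g(t,\gamma,\dot\gamma)\,dt$ is

$$\int g(t,\omega_\beta,\dot\omega_\beta)\big(\mathbf 1_{\tau\le t}-\mathbf 1_{s\le t}\big)\,dt.$$

Its expectation depends only on the two laws of $(\beta,\tau)$ and $(\beta,s)$, and both are unchanged. □

*Proof of Theorem 1.* Apply Theorem 2 to the measure $\Pi$ of Proposition 1(3). The Lagrangian $L$ and the input $u^*$ are Borel functions of $(t,\gamma,\dot\gamma)$. Hence $\Pi'$ has the same mean action as $\Pi$, so its paths define processes, and it has the same $(t,x,u)$-statistics. This proves the three assertions and gives $J^*\le J_o^*$. The reverse inequality follows from Proposition 1(1). □

*Proof of Corollary 1.* Lift an optimal plan $\pi$ to an optimal $\Pi$. Partition $\mathbb R^n$ into cubes of diameter $\varepsilon$. Apply Theorem 2 to $\Pi$ conditioned on the initial point lying in each cube.

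The resulting terminal map is optimal. It sends the mass of each cube to the same distribution as $\pi$ does, so its plan converges weakly to $\pi$ as $\varepsilon\to0$. Finally, a convex set with more than one element has no finite dense subset. □

## VI. Examples

**A sweeping process.** Let $S=[0,2]$, $\dot x\in-1+u-\mathcal N_S(x)$, $\ell=0$ and $T=5$. Consider a process from $x$ to $x'$, both in $[0,1]$.

If it touches $0$, apply $u^2/2\ge2(u-1)$ after its last visit to $0$. This shows that its cost is at least $2x'$. If it does not touch $0$, then $\int u\,dt\ge x'+4$, and its cost is at least $(x'+4)^2/10>2x'$. The equality case gives

$$c(x,x')=2x',\qquad\gamma(t)=(x-t)_++(t-5+x')_+.$$

Let $\mu_0$ and $\mu_T$ be uniform on $[0,1]$. Every coupling is optimal, and every optimal trajectory rests at $0$ during $[1,4]$. Thus no optimal solution is generated by a flow in which particles that meet stay together. The dependence on the initial state in Theorem 1 cannot be removed. This example illustrates a chart of curve type.

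**An underactuated system.** Consider $\dot x_1=x_2$, $\dot x_2=u$, with $\ell=0$ and the hard constraint $x_1\ge0$ inside a large box. For $h>0$ and $j_-<j_+$, let

$$x_1(t)=\tfrac h2(t-\tau)^2+\tfrac{j_\pm}{6}(t-\tau)^3\qquad\text{for }\pm(t-\tau)\ge0.$$

Its fourth derivative is a positive mass at the contact time. By convexity, it is optimal whenever it is admissible. Changing $j_+$ changes the terminal state but not the initial costate, so the twist property fails. All contacts with $\{x_1=0\}$ at times in $(0,T)$ lie on the curve $\{(t,0,0)\}$. They are covered by charts of point type.

**The condition on the initial law.** For the unconstrained quadratic cost in the plane, an optimal map exists as soon as $\mu_0$ vanishes on Lipschitz curves [6]. This is false for sweeping processes.

Take $S=[0,2]\times[-1,2]$, $f=(-1,0)$, $B=I$, $\ell=0$ and $T=5$. For points of the unit square, the first example gives

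$$c(x,x')=2x_1'+\tfrac1{10}(x_2-x_2')^2.$$

Let $d_i$ be independent and uniform on $\{0,1,2,3\}$, and let $\mu_0$ be the law of

$$x_1=\sum_{i\ge1}(d_i\bmod2)\,4^{-i},\qquad x_2=\sum_{i\ge1}d_i\,4^{-i}.$$

This is an invertible linear image of the natural measure on the four-corner Cantor set. It therefore vanishes on Lipschitz curves [20]. The coordinate $x_2$ is uniform, and $x_1$ is almost surely a function of $x_2$.

Let $\mu_T$ be uniform on the unit square. Every optimal plan satisfies $x_2'=x_2$. An optimal map would make $x_1'$ a function of $x_2'$, which is impossible.

## VII. Conclusion

We studied optimal steering under hard state constraints and under sweeping reactions. For analytic control-affine systems with controllable linearizations, unconstrained inputs with quadratic cost, and compact subanalytic constraints, every optimal occupation measure issued from an absolutely continuous distribution has a deterministic realization. The constraint allows optimal trajectories to branch, but almost surely only after they have merged with a continuum of others. The initial state then carries enough information to select the continuation. The cases of bounded input sets, singular controls and arbitrary convex moving sets remain open.

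## Appendix A: Proof of Proposition 1

*Proof.* The map $N$ has a closed graph and convex values. In case (S), let $\dot\gamma=f+Bu-\zeta$ be a process. For $h$ of either sign, $\gamma(t+h)$ is within $L_s|h|$ of $S(t)$. The normal cone inequality then gives $|\zeta\cdot\dot\gamma|\le L_s|\zeta|$ almost everywhere. Hence, in both cases,

$$|\zeta|\le|f+Bu|+L_s, \tag{11}$$

where $L_s=0$ in case (H).

Sublevel sets of $\mathcal A$ are therefore bounded in $H^1$. The integrand $L$ is nonnegative, lower semicontinuous, and convex in $v$. By [21], the action is lower semicontinuous under uniform convergence of paths with weak convergence of their derivatives. So the sublevel sets of $\mathcal A$ are compact.

It follows that $c$ is lower semicontinuous and is attained when finite. It also follows that $\int\mathcal A\,d\Pi$ attains its minimum whenever its infimum is finite. A measurable selection of minimizing paths lifts every plan of finite cost to a measure $\Pi$ of the same cost. The minima over $\Pi$ and $\pi$ thus agree.

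An optimal $\Pi$ is carried by minimizing paths and has an optimal endpoint law. An optimal plan of finite cost, for a nonnegative lower semicontinuous cost, is concentrated on a cyclically monotone Borel set [22, Theorem 6.1.4]. This gives assertion 2.

By (11), every $\Pi$ of finite mean action defines a feasible occupation measure of the same cost. Conversely, let $\mu$ be feasible. Its time marginal is Lebesgue measure. Let $\mu_t$ be its conditional state laws, and let $\bar u,\bar\zeta$ be the conditional means of $u,\zeta$ given $(t,x)$. Then $\bar\zeta\in N(t,x)$, and $\mu_t$ solves the continuity equation with the square-integrable field $f+B\bar u-\bar\zeta$.

The superposition principle [22, Lemma 8.1.2 and Theorem 8.2.1] gives a measure $\Pi$ on integral curves of this field, with time marginals $\mu_t$ and endpoint laws $\mu_0,\mu_T$. These curves remain in the closed set $G$. By Jensen's inequality,

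$$\int\mathcal A\,d\Pi\le\int\Big(\tfrac12|\bar u|^2+\ell\Big)d\mu\le\int\Big(\tfrac12|u|^2+\ell\Big)d\mu.$$

This proves assertion 1. If $\mu$ is optimal, both inequalities are equalities. Strict convexity gives $u=\bar u$ $\mu$-a.e., and $u^*=\bar u$ along $\Pi$-almost every path. Taking $u_\mu=\bar u$ proves assertion 3. □

## Appendix B: Proof of Lemma 4

*Proof.* We use the following properties of globally subanalytic sets [23]. They are stable under first-order definitions, they admit finite analytic cell decompositions, and the frontier of a nonempty set has smaller dimension than the set.

Cover $\mathcal M$ by countably many compact boxes $\mathcal V$ in the domain of $\Psi$. The position at time $s\tau$ of the extremal through $(\tau,\xi,p)$ is analytic near $[0,1]\times\mathcal V$ as a function of $(s,\tau,\xi,p)$. Hence $\mathcal M\cap\mathcal V$ is globally subanalytic.

We decompose any globally subanalytic subset of $\mathcal M\cap\mathcal V$ by induction on the dimension of its projection to $(t,x)$-space. Take a cell decomposition with the coordinates ordered as $(t,x,p)$. Each cell $M$ projects submersively onto a cell $\Sigma$, on which $t$ is either constant or a submersion. The dimension $k$ of $\Sigma$ is at most $n$, since $\Sigma$ lies in the frontier of $\Omega$.

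Remove from $\Sigma$ a relatively closed subanalytic subset of dimension less than $k$, chosen so that:

- on each remaining component, each tangency condition in the statement holds everywhere or nowhere;
- if $k=n$, the boundary of $G$ coincides with $\Sigma$ near each remaining point.

The part of $M$ above the removed set is handled by induction.

If $k=n$, each local side of $\Sigma$ is contained in $\Omega$ or disjoint from $G$. One side is in $\Omega$, because $\Sigma\subset\overline\Omega$. The other is not, because $G$ is closed and $\Sigma$ does not meet $\Omega$.

It remains to exclude a component to which $(1,f)$ and all input directions are tangent. By uniqueness for the free system, an extremal that arrives on such a component was already on it slightly earlier. This contradicts the definition of $\mathcal M$. □

## Appendix C: Proof of Lemma 6

*Proof.* Choose $s_0<\tau<s_1$ so that the path stays in the coordinate neighborhood on $[s_0,s_1]$. Write

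$$u=\frac{w-f_z}{|B_z|^2}\,B_z^\top+Ov,$$

where the columns of $O(t,y,z)$ form a smooth orthonormal basis of $\ker B_z$. In the inputs $(w,v)$, system (8) reads

$$\dot y=F(t,y,z,w,v),\qquad\dot z=w+\lambda.$$

The map $F$ is affine in $(w,v)$. The running cost $R$ is quadratic and strictly convex in $(w,v)$.

Set $K=\eta\cdot F-R$. Let $\eta$ solve the linear equation $\dot\eta=-K_y$, with $\eta(s_0)$ equal to the tangential costate of the head. Define

$$q=-K_w,\qquad E=K+qw.$$

Before $\tau$, the costate of the head satisfies the same relations, so it equals $(\eta,q)$.

Take bounded functions $\psi_w,\psi_v$, and Lipschitz functions $\psi_z,\chi$ that vanish at $s_0$ and $s_1$. At time $s+\epsilon\chi(s)$, prescribe the normal coordinate and the inputs to be

$$z+\epsilon\psi_z,\qquad\frac{w+\epsilon\psi_w}{1+\epsilon\dot\chi},\qquad v+\epsilon\psi_v,$$

all evaluated at $s$. Integrate $y$ backward from $y(s_1)$, and connect $\gamma(0)$ to the resulting point at time $s_0$ by Lemma 2. This competitor has the same endpoints as $\gamma$.

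Its cost $\mathcal J(\epsilon)$ is differentiable at $0$ by dominated convergence, since the inputs are in $L^2$. By (6), the initial connection contributes $\eta(s_0)\cdot\delta y(s_0)$ to the derivative. Integration by parts cancels all terms in $\delta y$ and leaves

$$\mathcal J'(0)=\int_{s_0}^{s_1}\big(q\psi_w-K_z\psi_z-K_v\cdot\psi_v-K_t\chi-E\dot\chi\big)\,ds. \tag{12}$$

This derivative is nonnegative whenever the competitor is admissible for small $\epsilon>0$. We make the following choices, with the other variations set to zero.

1) Any $\psi_v$ is admissible, so $K_v=0$. Together with $q=-K_w$, this says that $(w,v)$ maximizes $K+qw$. Therefore $u=B^\top(\eta,q)$ and $E=H$. The derivatives of $K$ and $H$ with respect to $(t,y,z)$ agree along the path.

2) Any $\chi$ is admissible, with the reaction divided by $1+\epsilon\dot\chi$. Thus $E$ has an absolutely continuous representative, with $\dot E=K_t$. Since $H$ is a coercive quadratic in $q$, the function $q$ is bounded. This proves assertion 1.

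3) Any $\psi_z$ compactly supported in $\{z>0\}$ is admissible with $\psi_w=\dot\psi_z$. This gives $\dot q=-H_z$ there, and proves assertion 2.

4) Almost everywhere on $\{z=0\}$, we have $\dot z=0$, and hence

$$-\lambda=w=|B_z|^2(q-\rho).$$

In case (H), this gives $q=\rho$. In case (S), it gives $q\le\rho$. Moreover, every $\psi_w$ supported on $\{z=0\}$ with $w+\epsilon\psi_w\le0$ is then admissible, with reaction $\lambda-\epsilon\psi_w$. By (12), we have $q\le0$, and $q=0$ where $w<0$. Hence $q=\min(\rho,0)$, which proves assertion 3.

5) If $\tau$ is an isolated contact time, then $\lambda=0$ almost everywhere nearby. Take $\psi_z\ge0$ supported near $\tau$, with $\psi_w=\dot\psi_z$. Then (12) equals $(q(\tau-)-q(\tau+))\psi_z(\tau)$, which proves assertion 4. □
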